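\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cod}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Change point analysis of variances and correlations in non-stationary time series with high-dimensional trends}
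\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a change in the variance or correlation of a non-stationary time series have to remove an unknown mean, and the available theory does so by assuming that the mean varies slowly. Dette, Wu and Zhou showed that for a smooth trend, eight moments and geometrically decaying dependence, the CUSUM statistic of squared residuals behaves like the oracle statistic computed from the true errors.

This paper obtains the oracle behaviour without smoothness. The trend only has to lie within Euclidean distance $o(n^{1/4})$ of a given linear subspace of $\R^n$, and nothing is assumed about this space except its dimension $d$. Oracle power is attainable for all such spaces if and only if $d=o(n/\log n)$ under geometric decay, and if and only if $d=o(n^{1-1/(2\beta)})$ under decay of order $j^{-\beta}$, $\beta>1$. The statistic multiplies residuals from two small, well separated subsamples, which are selected by spectral sparsification. The limit theorem and a wild bootstrap need only uniformly integrable fourth powers and summable dependence measures, and no local stationarity. The results extend to the lag $k$-correlation under any volatility with quadratic variation $o(\sqrt n)$. The orders in the conditions on the trend, the moments and the volatility cannot be improved by any test.
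\end{abstract}

\section{Introduction}

Structural breaks in the second order structure of a time series are commonly detected by cumulative sums (CUSUM) of squares or products [see Incl\'an and Tiao (1994) or Aue et al.\ (2009)]. The classical theory needs a process which is stationary as long as no break occurs. Zhou (2013) removed this requirement for changes in the mean, and Dette, Wu and Zhou (2015, 2019) did so for variances and correlations. They considered the model
\begin{equation}\label{model}
Y_i=\mu_i+e_i,\qquad i=1,\dots,n,
\end{equation}
and the hypotheses
\begin{equation}\label{hyp}
H_0:\ \theta_i \text{ does not depend on } i\qquad\text{versus}\qquad H_1:\ \theta_i\ne\theta_j\text{ for some } i,j,
\end{equation}
where $\theta_i$ is the variance or the lag $k$-correlation at time $i$. By Theorem 3.1 of Dette et al.\ (2015), the CUSUM statistic of squared local linear residuals has the same limit as the \emph{oracle statistic} computed from $e_1,\dots,e_n$. That theorem assumes $\mu_i=\mu(i/n)$ for a function with a Lipschitz second derivative. The errors are piecewise locally stationary (PLS), with eight moments and geometrically decaying dependence. The bandwidth satisfies $nb_n^3\to\infty$, so the fitted trend has $o(n^{1/3})$ effective parameters.

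Several of these conditions have since been relaxed. The closest work is that of Mies (2023), who treats smooth functions of local moments for processes of bounded $p$-variation with geometrically decaying dependence. For variances and correlations his limit theorem needs more than four moments and his bootstrap more than eight. Both require a pilot estimator with total squared error $o_p(\sqrt n)$, which corresponds to $o(\sqrt n)$ fitted parameters. Schmidt et al.\ (2021) compare local sample variances, and Leung and Chan (2026) remove the mean by differencing. All these methods use that neighbouring values of the mean are mostly close. This fails if the mean contains seasonal components, calendar effects or covariates.

Means of the latter type are familiar from regression with many regressors. There Cattaneo, Jansson and Newey (2018) and Kline, Saggio and S{\o}lvsten (2020) correct the bias of squared residuals, for independent or clustered errors and under conditions on the leverages. Li and Yao (2019) test for heteroscedasticity with independent errors and a random design. Under \eqref{hyp} there is a further difficulty. The bias of a squared residual depends on all autocovariances of the errors, and these may change over time even under $H_0$.

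The present paper determines how large the trend model may be. In Section \ref{sec2} we assume that the trend is close to an \emph{arbitrary} linear space of dimension $d$, and we construct two sets of residuals from two small, well separated subsamples. Section \ref{sec3} shows that the CUSUM statistic of their products is asymptotically equivalent to the oracle statistic and can be calibrated by a wild bootstrap. Under geometric decay this holds for $d=o(n/\log n)$, with no condition on leverages or smoothness. Essentially four moments suffice, slower decay is allowed, and local stationarity is not needed. For the correlation the volatility may be rough, with many jumps, and it is never estimated. Section \ref{sec4} contains matching impossibility results, which hold for all tests. Proofs are given in Sections \ref{sec5} and \ref{sec6}.

Two ideas are borrowed. Multiplying residuals from separate subsamples is the double cross-fitting of Newey and Robins (2018), who analysed it for spline estimators and i.i.d.\ data. The subsamples are selected by the barrier method of Batson, Spielman and Srivastava (2012). Applying this method to blocks of time points is what makes cross-fitting work for every design and under serial dependence, up to the optimal dimension.

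\section{Non-stationary processes with a high-dimensional trend}\label{sec2}

We write $\|X\|_p=(\E|X|^p)^{1/p}$. For vectors, $|x|$ is the Euclidean norm and $x\circ y$ the coordinatewise product. The operator norm of a matrix is $\|A\|$, and $\one_J$ is the indicator vector of a set $J$. Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be i.i.d.\ random elements and $\FF_i=\sigma(\varepsilon_s:s\le i)$. All quantities in \eqref{model} may depend on $n$, and $\mu=(\mu_1,\dots,\mu_n)^T$ is deterministic. Dependence is measured as in Wu (2005).

\begin{definition}
The errors are centered variables $e_i=G_{n,i}(\varepsilon_i,\varepsilon_{i-1},\dots)$ with measurable filters $G_{n,i}$, and $\sigma_i^2=\Var(e_i)$. Let $e_i^{(s)}$ be obtained from $e_i$ by replacing $\varepsilon_s$ with an independent copy. We put
\[
\delta_p(j)=\sup_{n}\max_{i\le n}\|e_i-e_i^{(i-j)}\|_p,\qquad \Theta_p(h)=\sum_{j\ge h}\delta_p(j).
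\]
\end{definition}

Note that $\delta_p(j)=0$ for $j<0$, and that filters at different times may be unrelated. Our condition on the errors is the following.
\begin{description}
\item[(A1)] The family $\{e_i^4: i\le n,\ n\ge1\}$ is uniformly integrable, and $\Theta_4(0)<\infty$.
\end{description}

The statistician specifies a non-random linear space $V\subset\R^n$ and an integer $d\ge\max(1,\dim V)$. The approximation error of the trend is
\[
\Delta=\min_{\nu\in V}|\mu-\nu|.
\]
Divide $\{1,\dots,n\}$ into $N=\lceil n/\ell\rceil$ consecutive \emph{blocks} of length $\ell$, of which the last may be shorter, and put $\eta=d/N$. The next lemma says that $8d$ blocks always suffice to recover the elements of $V$ in a stable way. Its proof in Section \ref{sec61} is a greedy algorithm.

\begin{lemma}\label{select}
Let $\eta\le1/5$ and let $J$ be a union of blocks. There is a union $S\subset J$ of at most $8d$ blocks such that
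\[
|\one_J\circ\nu|^2\le\eta^{-1}|\one_S\circ\nu|^2\qquad\text{for all }\nu\in V.
\]
\end{lemma}

\begin{algorithm}\label{alg1}\ \\
{[1]} Put $J_0=\{1,\dots,n\}$. For $r=1,2$, apply Lemma \ref{select} to $J_{r-1}$ and call the resulting set $S_r$. Remove from $J_{r-1}$ the blocks of $S_r$ and the blocks adjacent to them, and call the remainder $J_r$.\\
{[2]} For $r=1,2$, let $\hat\mu_r\in V$ minimize $\sum_{i\in S_r}(Y_i-\nu_i)^2$ over $\nu\in V$.\\
{[3]} For $i\in J_2$ calculate the two residuals $\hat e_{r,i}=Y_i-\hat\mu_{r,i}$, $r=1,2$.
\end{algorithm}

The sets $S_1,S_2,J_2$ do not depend on the data, and
\begin{equation}\label{lost}
n-\#J_2\le48d\ell\le96\eta n .
\end{equation}
By Lemma \ref{select} the residuals do not depend on the choice of the minimizers. They are unchanged if an element of $V$ is added to the data, so the size of the trend plays no role. We assume
\begin{description}
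\item[(A2)] $\eta\to0$ and $\Delta^2+\sqrt d+d\,\Theta_4(\ell)=o(\eta\sqrt n)$.
\end{description}
To interpret this condition define
\[
h_n=\min\{h\in\mathbb N:\ \Theta_4(h)\le h/\sqrt n\}.
\]

\begin{proposition}\label{tuning}
If $dh_n/n+\Delta^2/\sqrt n=O(\zeta_n)$ for a sequence $\zeta_n\to0$, then {\rm(A2)} holds with $\ell=\lceil\zeta_n^{1/3}n/d\rceil$.
\end{proposition}

Thus (A2) can be met whenever $\Delta=o(n^{1/4})$ and $d=o(n/h_n)$. This gives the following ranges.
\begin{center}
\begin{tabular}{lll}
\hline
$\delta_4(j)$ & $h_n$ & admissible dimension\\
\hline
zero for large $j$ & $O(1)$ & $d=o(n)$\\
$O(\chi^j)$, $0<\chi<1$ & $O(\log n)$ & $d=o(n/\log n)$\\
$O(j^{-\beta})$, $\beta>1$ & $O(n^{1/(2\beta)})$ & $d=o(n^{1-1/(2\beta)})$\\
summable & $o(\sqrt n)$ & $d=O(\sqrt n)$\\
\hline
\end{tabular}
\end{center}

\begin{remark}\label{examples}\ \\
a) Let $\mu_i=\mu(i/n)$ with a Lipschitz function $\mu$, and let $V$ consist of the step functions on $d=\lceil n^{1/3}\rceil$ nearly equal cells. Then $\Delta^2=O(n^{1/3})$, and $\zeta_n=n^{-1/6}$ is admissible under (A1) alone.\\
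b) Under geometric decay we may take $\mu=\mathbf Xb$ for any design matrix $\mathbf X$ with $d=o(n/\log n)$ columns and any vector $b$. The choice $\zeta_n=d\log n/n$ involves no unknown quantity.\\
c) Under geometric decay the trend may also be the sum of a Lipschitz function and arbitrary periodic sequences with unknown integer periods not exceeding $P=o(\sqrt{n/\log n})$. Indeed, these sequences span a space of dimension at most $P^2$.
\end{remark}

\section{Tests for second order change points}\label{sec3}

Our tests rest on one finite sample inequality. Fix a lag $k\ge0$ and put $R=\{i:\ i\in J_2,\ i-k\in J_2\}$. For a partition $\II$ of $\{1,\dots,n\}$ into intervals and $x\in\R^n$ define
\[
|x|_{\max}=\max_{j\le n}\Big|\sum_{i\le j}x_i\Big|,\qquad
|x|_\II=\Big\{\sum_{I\in\II}\Big(\sum_{i\in I}x_i\Big)^2\Big\}^{1/2},\qquad
\tn{x}=|x|_{\max}+|x|_\II .
\]
The first quantity controls a CUSUM statistic and the second its bootstrap version. Note that $\tn{\cdot}$ is a norm with $\tn x\le2\sum_i|x_i|$.

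\begin{theorem}\label{thm1}
Let $p>2$, $\eta\le1/5$ and $k_1,k_2\in\{0,k\}$. Put
$x_i=\hat e_{1,i-k_1}\hat e_{2,i-k_2}-e_{i-k_1}e_{i-k_2}$ for $i\in R$, and $x_i=0$ otherwise. Then for every space $V$, every trend $\mu$ and every partition $\II$,
\[
\E\tn{x}\le\frac{C_p}{\eta}\Big\{\Delta^2+\Theta_p(0)^2\sqrt d+\Theta_p(0)\Theta_p(\ell)\,d\Big\},
\]
where $C_p$ depends only on $p$.
\end{theorem}

\subsection{Changes in the variance}\label{sec31}

In this subsection $k=0$ and $\theta_i=\sigma_i^2$. Put $\hat X_i=\hat e_{1,i}\hat e_{2,i}$ and $\hat D_i=1$ for $i\in R$, and $\hat X_i=\hat D_i=0$ otherwise. Our statistic is
\begin{equation}\label{stat}
\hat T_n=\max_{j\le n}\Big|\sum_{i\le j}\hat Z_i\Big|,\qquad \hat Z_i=\hat X_i-\hat\theta\hat D_i,\qquad \hat\theta=\frac{\sum_{i\le n}\hat X_i}{\sum_{i\le n}\hat D_i}.
\end{equation}
Ratios with a vanishing denominator are set to zero. The oracle statistic $T_n$ is given by the same formula with $X_i=e_i^2$ and $D_i=1$ for all $i\le n$. Thus $T_n=\max_j|\sum_{i\le j}e_i^2-\frac jn\sum_{i\le n}e_i^2|$.

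We treat the null hypothesis and alternatives together by assuming
\begin{equation}\label{alt}
\sum_{i=k+1}^n\big|\theta_i-\theta-a_nf(i/n)\big|=o(\sqrt n).
\end{equation}
Here $\theta$ and $a_n\ge0$ are bounded sequences in $n$, and $f$ is a bounded function on $[0,1]$ with finitely many discontinuities. Under $H_0$ we take $a_n=0$, and $\theta$ is the common value of the $\theta_i$. Finally let
\begin{equation}\label{Z}
Z_i=X_i-\theta D_i-\E(X_i-\theta D_i),\qquad v_n(t)=\frac1n\Var\Big(\sum_{i\le nt}Z_i\Big),
\end{equation}
and let $W$ be a standard Brownian motion.

\begin{theorem}\label{thm2}
Assume {\rm(A1)}, {\rm(A2)} and \eqref{alt} with $\sqrt n\,a_n\to a\in[0,\infty)$. Then
\[
\hat T_n-T_n=o_p(\sqrt n).
\]
If in addition $v_n\to v$ pointwise, then
\begin{equation}\label{limit}
\frac{\hat T_n}{\sqrt n}\cod\KK(a):=\sup_{t\in[0,1]}|U(t)-tU(1)|,\qquad U(t)=W(v(t))+a\int_0^tf(s)\,ds .
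\end{equation}
\end{theorem}

\begin{remark}\ \\
a) The assumptions of Theorem 3.1 in Dette et al.\ (2015) imply (A1), and they imply (A2) by Remark \ref{examples}a). By dominated convergence they also give $v_n(t)\to\int_0^t\kappa_1^2(s)ds$, where $\kappa_1^2$ is the local long run variance of the squared errors. In that setting $\KK(0)$ is exactly the limit obtained there.\\
b) Ordinary least squares residuals $\check e_i$ already fail when $d$ is of order $\sqrt n$. Let $V$ consist of the step functions on $d=o(n)$ equal cells $C$, with $d$ even, and let $\mu\in V$. Then $\sum_{i\in C}(e_i^2-\check e_i^2)=(\sum_{i\in C}e_i)^2/\#C$. Suppose that the errors have variance one and are stationary on each half of the sample, with long run variances $g_1\ne g_2$. Then $H_0$ holds, but the CUSUM of the $\check e_i^2$ at $n/2$ has mean $d(g_2-g_1)/4+o(d)$.
\end{remark}

The function $v$ is unknown, and $v_n$ need not converge at all. We therefore use a version of the wild bootstrap of Zhou (2013) with non-overlapping windows.

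\begin{algorithm}\label{alg2}\ \\
{[1]} Calculate $\hat T_n$ and the weights $\hat\lambda_j=\sum_{i\le j}\hat D_i/\sum_{i\le n}\hat D_i$.\\
{[2]} Divide $\{1,\dots,n\}$ into consecutive \emph{windows} $I_1,\dots,I_K$ of length $m$, of which the last may be shorter, and put $n_j=\max I_j$. With i.i.d.\ standard normal variables $\xi_j$, independent of the data, define
\[
\hat\Phi_j=\sum_{l\le j}\xi_l\sum_{i\in I_l}\hat Z_i,\qquad T_n^*=\max_{j\le K}\big|\hat\Phi_j-\hat\lambda_{n_j}\hat\Phi_K\big| .
\]
{[3]} Reject $H_0$ if $\hat T_n>\hat q_{1-\alpha}$, where $\hat q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $T_n^*$ given the data.
\end{algorithm}

A degenerate limit is excluded by the condition
\begin{description}
\item[(A3)] $\liminf_{n\to\infty}v_n(1)>0$.
\end{description}

\begin{theorem}\label{thm3}
Assume {\rm(A1)--(A3)} and \eqref{alt}. Let $\alpha\in(0,1)$, $m\to\infty$ and $m/n\to0$.
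\begin{itemize}
\item[(i)] Under $H_0$ we have $\p(\hat T_n>\hat q_{1-\alpha})\to\alpha$.
\item[(ii)] If $\sqrt n\,a_n\to a<\infty$ and $v_n\to v$, then $\p(\hat T_n>\hat q_{1-\alpha})\to\p(\KK(a)>q_{1-\alpha})$, where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\KK(0)$.
\item[(iii)] If $\sqrt n\,a_n\to\infty$ and $f$ is not almost everywhere constant, then $\p(\hat T_n>\hat q_{1-\alpha})\to1$.
\end{itemize}
\end{theorem}

We call the limit in (ii) the \emph{oracle power}, because it is the limiting power of the test based on $T_n$. The window length $m$ is not tied to $d$, to $\ell$ or to the number of moments.

\subsection{Changes in the lag $k$-correlation}\label{sec32}

Now fix $k\ge1$ and let $\theta_i=\operatorname{corr}(Y_{i-k},Y_i)$ for $i>k$. We put
\[
X_i=e_{i-k}e_i,\qquad D_i=\tfrac12(e_{i-k}^2+e_i^2)\qquad(i>k),
\]
\[
\hat X_i=\hat e_{1,i-k}\hat e_{2,i},\qquad \hat D_i=\tfrac12(\hat e_{1,i-k}\hat e_{2,i-k}+\hat e_{1,i}\hat e_{2,i})\qquad(i\in R),
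\]
and set these variables to zero for the remaining indices. With this substitution we keep \eqref{stat}--\eqref{Z}, the definition of $T_n$ and Algorithm \ref{alg2}. Let $\omega_i=\E D_i$ and $\Lambda_n(t)=n^{-1}\sum_{i\le nt}\omega_i$. The identity
\begin{equation}\label{ident}
\E X_i=\theta_i\omega_i-\tfrac12\theta_i(\sigma_i-\sigma_{i-k})^2
\end{equation}
shows that the volatility need not be estimated if
\begin{description}
\item[(A4)] $\inf_{n,i}\sigma_i>0$ and $\sum_{i=k+1}^n(\sigma_i-\sigma_{i-k})^2=o(\sqrt n)$.
\end{description}

\begin{theorem}\label{thm4}
Under the additional assumption {\rm(A4)}, Theorems \ref{thm2} and \ref{thm3} hold for the lag $k$-correlation with two modifications. Wherever $v_n\to v$ is assumed, we also assume $\Lambda_n\to\Lambda$ pointwise. The limit in \eqref{limit} is replaced by
\begin{equation}\label{limit2}
\KK(a)=\sup_{t\in[0,1]}\Big|U(t)-\frac{\Lambda(t)}{\Lambda(1)}U(1)\Big|,\qquad U(t)=W(v(t))+a\int_0^tf\,d\Lambda .
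\end{equation}
\end{theorem}

\begin{remark}\ \\
a) Condition (A4) allows a volatility which is the sum of a H\"older function of order larger than $1/4$ and a bounded step function with $o(\sqrt n)$ jumps. Dette et al.\ (2015, 2019) require a Lipschitz second derivative and at most one jump. Their statistic divides by an estimate of $\sigma_i^2$, so it differs from ours and \eqref{limit2} is not their limit.\\
b) The constant in \eqref{lost} is large and has not been optimized. Our results are asymptotic, and we make no claim about the performance in small samples.
\end{remark}

\section{Optimality of the conditions}\label{sec4}

A sequence of tests has \emph{level $\alpha$} on a class of models if the upper limit of its rejection probabilities is at most $\alpha$ for every sequence of trends and every error array in the class. The first result concerns the dimension. It applies to the variance and to every fixed lag $k\ge1$.

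\begin{theorem}\label{thm5}
Let $\gamma(j)=\chi^j$ with $0<\chi<1$, or $\gamma(j)=j^{-\beta}$ with $\beta>1$. Let $L_n$ be the largest integer with $\gamma(L_n)\ge n^{-1/2}$. Suppose that the integers $d_n$ satisfy $d_nL_n\ge cn$ along a subsequence, where $0<c\le1/2$. Then there are spaces $V_n$ with $\dim V_n\le d_n$ and, for each $a>0$, a Gaussian error array with the following properties.
\begin{itemize}
\item[(i)] The array satisfies {\rm(A1)}, {\rm(A3)}, {\rm(A4)} and $\delta_p(j)=O(\gamma(j))$ for all $p$. It satisfies \eqref{alt} with $a_n=a/\sqrt n$ and $f=\one_{[0,c]}$. Its oracle power tends to $1$ as $a\to\infty$.
\item[(ii)] Consider any test of level $\alpha$ for i.i.d.\ standard normal errors and trends in $V_n$. Along the subsequence, its power against this array with $\mu=0$ is at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

Combine this result with Proposition \ref{tuning} and Theorems \ref{thm3} and \ref{thm4}. A test with level $\alpha$ and oracle power exists for every sequence of trend spaces of dimension at most $d_n$ if and only if
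\[
d_n=o(n/\log n)\quad\text{(geometric decay)},\qquad d_n=o(n^{1-1/(2\beta)})\quad\text{(polynomial decay)}.
\]
This statement refers to the general error arrays of Section \ref{sec2}. The array in Theorem \ref{thm5} is not PLS.

Theorem \ref{thm5} uses a least favourable space. The next result, stated for the variance, applies to every sufficiently large set of trends. It shows in particular that $\Delta=o(n^{1/4})$ cannot be replaced by $\Delta=O(n^{1/4})$.

\begin{theorem}\label{thm6}
Let the errors be i.i.d.\ standard normal and $0<c<1$. Suppose that for infinitely many $n$ the set $\mathcal M_n\subset\R^n$ contains the centered ball of radius $cn^{1/4}$ of some subspace of dimension at least $cn$. Then no statistics $\tilde T_n$ satisfy $\tilde T_n-T_n=o_p(\sqrt n)$ for all sequences of trends in $\mathcal M_n$.
\end{theorem}

For ellipsoids and dependence of finite range this gives a complete characterization.

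\begin{corol}\label{ellipse}
Let $\mathcal M_n$ be centered ellipsoids of arbitrary orientation with semi-axes $s_{n,1}\ge\dots\ge s_{n,n}\ge0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] There are statistics $\tilde T_n$ with $\tilde T_n-T_n=o_p(\sqrt n)$ for all sequences of trends in $\mathcal M_n$ and all error arrays of constant variance which satisfy {\rm(A1)} and $\delta_4(j)=0$ for large $j$.
\item[(ii)] $s_{n,\lceil cn\rceil}=o(n^{1/4})$ for every $c\in(0,1)$.
\end{itemize}
\end{corol}

The conditions on the moments and on the volatility are sharp even if the trend is known.

\begin{proposition}\label{sharp}
Let $\mu=0$.
\begin{itemize}
\item[(i)] Consider any test of level $\alpha$ for independent errors with variance one and $\sup_{n,i}\|e_i\|_p<\infty$ for all $p<4$. Its power is at most $\alpha+o(1)$ against independent normal errors whose variance jumps from $1-n^{-1/2}\log n$ to $1$ at $n/2$.
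\item[(ii)] Consider any test of level $\alpha$ for all arrays with constant lag $k$-correlation which satisfy {\rm(A1)}, {\rm(A3)}, and {\rm(A4)} with $O(\sqrt n)$ in place of $o(\sqrt n)$. For each $a>0$ its power is at most $\alpha+o(1)$ against an array satisfying {\rm(A1)}, {\rm(A3)}, {\rm(A4)} and \eqref{alt} with $a_n=a/\sqrt n$. The oracle power of this array tends to $1$ as $a\to\infty$.
\end{itemize}
\end{proposition}

Hiding a change of the variance in a random mean is a device of Wang et al.\ (2008), who used it for independent errors and H\"older trends. Proposition \ref{sharp}(i) adapts the argument of Bahadur and Savage (1956).

\section{Proofs of the main results}\label{sec5}

Let $\GG_s=\sigma(\varepsilon_s,\varepsilon_{s+1},\dots)$ and $\QQ_s=\E(\cdot\,|\GG_s)-\E(\cdot\,|\GG_{s+1})$. Call a random vector $y=(y_1,\dots,y_n)$ \emph{causal} if each $y_i$ is centered and $\FF_i$-measurable. For a causal vector in $\mathcal L_p$ we have $y_i=\sum_{j\ge0}\QQ_{i-j}y_i$ in $\mathcal L_p$. Define
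\[
[y]_p=\sum_{j\ge0}\max_i\|\QQ_{i-j}y_i\|_p,\qquad y_i^{[s]}=\E(y_i|\GG_{i-s})=\sum_{j=0}^s\QQ_{i-j}y_i .
\]
The variable $y_i^{[s]}$ is a function of $\varepsilon_{i-s},\dots,\varepsilon_i$. Since $\QQ_se_i=\E(e_i-e_i^{(s)}|\GG_s)$, we have
\begin{equation}\label{dep}
[e]_p\le\Theta_p(0),\qquad[e^{[\ell]}]_p\le\Theta_p(0),\qquad[e-e^{[\ell]}]_p\le\Theta_p(\ell).
\end{equation}
Under (A1) the same identity and H\"older's inequality give
\begin{equation}\label{depZ}
\|\QQ_{i-j}Z_i\|_2+\|\QQ_{i-j}D_i\|_2\le C\{\delta_4(j)+\delta_4(j-k)\}.
\end{equation}
We use Lemmas \ref{maxineq} and \ref{fclt}, which are proved in Section \ref{sec62}.

\subsection{Proof of Proposition \ref{tuning} and Theorem \ref{thm1}}

\subsubsection{Proof of Proposition \ref{tuning}}
We have $\zeta_n^{1/3}n/(dh_n)\to\infty$. Hence $\ell\ge h_n$ for large $n$, $\ell\sim\zeta_n^{1/3}n/d=o(n)$ and $\eta\sim\zeta_n^{1/3}$. Using $\Theta_4(\ell)\le h_n/\sqrt n$ and $h_n\ge1$ we obtain
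\[
\frac{\Delta^2+\sqrt d+d\,\Theta_4(\ell)}{\eta\sqrt n}\le\frac1\eta\Big(\frac{\Delta^2}{\sqrt n}+\sqrt{\frac{dh_n}{n}}+\frac{dh_n}n\Big)=O(\zeta_n^{1/6}).
\]
This proves the assertion. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{thm1}}
We may assume $\Theta_p(0)<\infty$. The vector $\one_{S_r}\circ\hat\mu_r$ is the orthogonal projection of $\one_{S_r}\circ Y$ onto $\{\one_{S_r}\circ\nu:\nu\in V\}$. Since $J_2\subset J_{r-1}$, Lemma \ref{select} shows that $\one_{S_r}\circ\nu\mapsto\one_{J_2}\circ\nu$ is a well defined linear map of norm at most $\eta^{-1/2}$. Therefore $\one_{J_2}\circ\hat\mu_r=H_rY$ for a deterministic matrix $H_r$. This matrix has rank at most $d$ and norm at most $\eta^{-1/2}$. Its columns vanish outside $S_r$, and $H_r\nu=\one_{J_2}\circ\nu$ for $\nu\in V$.

Define the matrix $E_r$ by $(E_ry)_i=y_{i-k_r}$ for $i\in R$ and $(E_ry)_i=0$ otherwise. Then $\|E_r\|\le1$, and the columns of $E_r$ vanish outside $J_2$. Put $A_r=E_rH_r$ and $b_r=(E_r-A_r)\mu$. As $E_r-A_r$ annihilates $V$, we have $|b_r|\le2\eta^{-1/2}\Delta$. Expanding $x=(E_1-A_1)Y\circ(E_2-A_2)Y-E_1e\circ E_2e$ gives
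\begin{align}
x={}&b_1\circ b_2+b_1\circ(E_2-A_2)e+b_2\circ(E_1-A_1)e\label{line1}\\
&-E_1e\circ A_2e-E_2e\circ A_1e+A_1e\circ A_2e.\label{line2}
\end{align}
We have $\tn{b_1\circ b_2}\le2|b_1||b_2|\le8\Delta^2/\eta$. By Lemma \ref{maxineq}(b), each of the other two terms in \eqref{line1} has expected norm at most
\[
C_p\Theta_p(0)\Delta/\eta\le C_p\{\Delta^2+\Theta_p(0)^2\}/\eta .
\]

Each term in \eqref{line2} has the form $\pm Ae\circ A'e$, where $\|A\|,\|A'\|\le\eta^{-1/2}$ and $A'$ has rank at most $d$. Moreover, $A$ and $A'$ use coordinates from two different sets among $S_1,S_2,J_2$. With $\tilde e=e^{[\ell]}$ and $u=e-\tilde e$ write
\begin{equation}\label{three}
Ae\circ A'e=A\tilde e\circ A'\tilde e+Au\circ A'\tilde e+Ae\circ A'u .
\end{equation}
Let $A'=\sum_{s\le d}c_s\phi_s\psi_s^T$ be a singular value decomposition, so that $0\le c_s\le\eta^{-1/2}$.

Indices from two different sets among $S_1,S_2,J_2$ are separated by a full block, so their distance exceeds $\ell$. Hence $A\tilde e$ and $A'\tilde e$ depend on disjoint sets of innovations and are independent. By Lemma \ref{maxineq}(a),
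\[
\E|A'\tilde e|^2=\sum_{s\le d}c_s^2\,\E(\psi_s^T\tilde e)^2\le C\Theta_p(0)^2d/\eta .
\]
We condition on $w=A'\tilde e$ and apply Lemma \ref{maxineq}(b). This yields
\[
\E\tn{A\tilde e\circ A'\tilde e}\le C_p\Theta_p(0)\eta^{-1/2}\,\E|A'\tilde e|\le C_p\Theta_p(0)^2\sqrt d/\eta .
\]

For any two causal vectors $y,z$, independent or not, we have $Ay\circ A'z=\sum_sc_s(\psi_s^Tz)\,\phi_s\circ Ay$. The Cauchy--Schwarz inequality and both parts of Lemma \ref{maxineq} give
\[
\E\tn{Ay\circ A'z}\le\sum_{s\le d}c_s\,\|\psi_s^Tz\|_2\,\big\|\,\tn{\phi_s\circ Ay}\,\big\|_2\le C_p[y]_p[z]_p\,d/\eta .
\]
By \eqref{dep}, the last two terms in \eqref{three} therefore contribute at most $C_p\Theta_p(0)\Theta_p(\ell)d/\eta$. Adding the bounds completes the proof. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm2}--\ref{thm4}}

We treat both problems together. For the variance we have $k=0$, $\omega_i=1$ and $\Lambda(t)=t$, so \eqref{limit2} reduces to \eqref{limit}. In both cases the $\omega_i$ with $i>k$ are bounded away from zero and infinity. Let $\II$ be the partition into windows, where for Theorem \ref{thm2} we take $m=\lceil\sqrt n\rceil$. Put
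\[
\varrho_n=\sqrt n+na_n,\qquad g_i=a_nf(i/n)\omega_i,\qquad\lambda_j=\Lambda_n(j/n)/\Lambda_n(1).
\]

\emph{Step 1: linearization.} By \eqref{alt}, and by \eqref{ident} and (A4) if $k\ge1$, the deterministic vector $X-\theta D-Z-g$ has $\ell_1$-norm $o(\sqrt n)$. Now
\begin{align*}
\hat X-\theta\hat D-Z-g={}&(\hat X-\one_R\circ X)-\theta(\hat D-\one_R\circ D)\\
&+\one_R\circ(X-\theta D-Z-g)-\one_{R^c}\circ(Z+g).
\end{align*}
The first two terms have norm $o_p(\sqrt n)$ by Theorem \ref{thm1} with $p=4$ and (A2). By \eqref{lost} we have $\#R^c\le192\eta n+k=o(n)$. Hence \eqref{depZ} and Lemma \ref{maxineq}(a) show that the last term has norm $o_p(\sqrt n)+o(na_n)$. It follows that
\begin{equation}\label{lin}
\tn{\hat X-\theta\hat D-Z-g}=o_p(\varrho_n).
\end{equation}
The same results give $\tn{\hat D-\one_R\circ\omega}=O_p(\sqrt n)$, $\tn{D-\omega}=O_p(\sqrt n)$ and $\tn Z=O_p(\sqrt n)$. Consequently
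\begin{equation}\label{aux}
\max_j|\hat\lambda_j-\lambda_j|=o_p(1),\qquad|\hat D|_\II=O_p(\sqrt{nm}),\qquad\hat\theta-\theta=O_p(\varrho_n/n).
\end{equation}

\emph{Step 2: the statistic.} By the definition of $\hat\theta$,
\[
\sum_{i\le j}\hat Z_i=\sum_{i\le j}(\hat X_i-\theta\hat D_i)-\hat\lambda_j\sum_{i\le n}(\hat X_i-\theta\hat D_i).
\]
Since $|Z+g|_{\max}=O_p(\varrho_n)$, we obtain from \eqref{lin} and \eqref{aux}
\begin{equation}\label{expand}
\hat T_n=\max_j\Big|\sum_{i\le j}(Z_i+g_i)-\lambda_j\sum_{i\le n}(Z_i+g_i)\Big|+o_p(\varrho_n).
\end{equation}
The bounds on $X-\theta D-Z-g$ and $D-\omega$ give the same expansion for $T_n$. If $\sqrt n\,a_n\to a<\infty$, then $\varrho_n=O(\sqrt n)$ and thus $\hat T_n-T_n=o_p(\sqrt n)$.

Suppose also that $v_n\to v$ and $\Lambda_n\to\Lambda$. Then $\Lambda$ is Lipschitz and $\Lambda_n\to\Lambda$ uniformly. As $f$ is bounded with finitely many discontinuities, $n^{-1/2}\sum_{i\le nt}g_i\to a\int_0^tf\,d\Lambda$ uniformly. Lemma \ref{fclt} and \eqref{expand} now yield $\hat T_n/\sqrt n\cod\KK(a)$.

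\emph{Step 3: the bootstrap.} We have $\hat Z-Z=(\hat X-\theta\hat D-Z-g)+g-(\hat\theta-\theta)\hat D$ and $|g|_\II=O(a_n\sqrt{nm})$. By \eqref{lin} and \eqref{aux},
\begin{equation}\label{bootlin}
|\hat Z-Z|_\II=o_p(\varrho_n)+O_p\big(\varrho_n\sqrt{m/n}\big)=o_p(\varrho_n).
\end{equation}
Assume the conditions of part (ii) of Theorem \ref{thm3}, and put $\hat v_j=n^{-1}\sum_{l\le j}(\sum_{i\in I_l}\hat Z_i)^2$. By \eqref{bootlin} and Lemma \ref{fclt}, $\max_j|\hat v_j-v(n_j/n)|=o_p(1)$. Given the data, $(\hat\Phi_j/\sqrt n)_{j\le K}$ has the law of $(W(\hat v_j))_{j\le K}$. The continuity of $W$, $v$ and $\Lambda$, together with \eqref{aux}, shows that the conditional law of $T_n^*/\sqrt n$ converges weakly in probability to the law of $\KK(0)$.

By (A3) there is a $t$ with $0<v(t)<v(1)$. With $\lambda=\Lambda(t)/\Lambda(1)$, the variable $W(v(t))-\lambda W(v(1))$ has variance $(1-\lambda)^2v(t)+\lambda^2(v(1)-v(t))>0$. The supremum norm of a centered Gaussian element of $\mathcal C([0,1])$ which is not almost surely zero has a continuous distribution function, strictly increasing on $[0,\infty)$ [see Gaenssler, Moln\'ar and Rost (2007)]. Hence $\hat q_{1-\alpha}/\sqrt n\to q_{1-\alpha}$ in probability, and (ii) follows.

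By Lemma \ref{fclt} and the boundedness of the $\omega_i$, every subsequence has a further subsequence along which $v_n$ and $\Lambda_n$ converge. Under $H_0$ the rejection probability tends to $\alpha$ along the latter, by the argument just given. This proves (i).

\emph{Step 4: consistency.} Let $\sqrt n\,a_n\to\infty$, so that $\varrho_n\sim na_n$. With $\bar f_n=\sum_i\omega_if(i/n)/\sum_i\omega_i$, the deterministic part in \eqref{expand} is $a_n\sum_{i\le j}\omega_i(f(i/n)-\bar f_n)$. There are two intervals of positive length such that the infimum of $f$ on the first exceeds its supremum on the second by some $2c>0$. For each $n$, either $f-\bar f_n\ge c$ on the first or $f-\bar f_n\le-c$ on the second. Thus $\hat T_n\ge c'na_n$ with probability tending to one, for some $c'>0$. On the other hand, the inequalities of Markov and Doob and \eqref{bootlin} give
\[
\hat q_{1-\alpha}\le2\alpha^{-1}\big(1+\max_j|\hat\lambda_j|\big)\,|\hat Z|_\II=o_p(na_n).
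\]
This proves (iii). \hfill$\Box$

\subsection{Proof of the results in Section \ref{sec4}}

All constructions are for sufficiently large $n$.

\subsubsection{Proof of Theorem \ref{thm5}}
Divide $\{1,\dots,\lfloor cn\rfloor\}$ into consecutive cells of length $L_n$, of which the last may be shorter. Along the subsequence there are at most $d_n$ cells, and we let $V_n$ be the span of their indicators. For other $n$ let $V_n=\{0\}$.

Put $\tau=a/\sqrt n$ and $\tau_j=\tau/(1+(j-1)\tau)$, and let the innovations be standard normal. Outside the cells put $e_i=\varepsilon_i$. On a cell with first index $i_0+1$ put
\[
e_{i_0+j}=\sqrt{1+\tau_j}\,\varepsilon_{i_0+j}+\sum_{s=1}^{j-1}\frac{\tau_s}{\sqrt{1+\tau_s}}\,\varepsilon_{i_0+s}.
\]
Because $\tau_s^2/(1+\tau_s)=\tau_s-\tau_{s+1}$, the variables in a cell have variance $1+\tau$ and pairwise covariance $\tau$.

Therefore $e$ has the same law as $\mu+\varepsilon$, where $\varepsilon$ is standard Gaussian white noise and $\mu$ is an independent vector. This vector takes independent $N(0,\tau)$ values on the cells and vanishes elsewhere. Along the subsequence $\mu\in V_n$. The power of a test against $e$ is then an average of its rejection probabilities under white noise with trends in $V_n$. For each $n$ choose a trend for which the rejection probability is at least this average. The definition of the level gives (ii).

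In row $n$ we have $\|e_i-e_i^{(i-j)}\|_p\le C_p\tau\le C_pa\gamma(j)$ for $1\le j<L_n$, and this norm vanishes for $j\ge L_n$. Hence $\delta_p(j)=O(\gamma(j))$ and (A1) holds. The variance has a single jump, which gives (A4) and, for $k=0$, \eqref{alt} with $\theta=1$. For $k\ge1$ we have $\theta_i=\tau/(1+\tau)$ if $i-k$ and $i$ lie in the same cell, and $\theta_i=0$ otherwise. With $\theta=0$ the sum in \eqref{alt} is at most $n\tau^2+k\tau\lceil n/L_n\rceil=o(\sqrt n)$.

The covariance matrix $\Sigma$ of $e$ satisfies $\|\Sigma-I\|\le\tau L_n\to0$. For a symmetric matrix $A$ we have
\begin{equation}\label{gaussvar}
\Var(e^TAe)=2\tr\{(\Sigma^{1/2}A\Sigma^{1/2})^2\}.
\end{equation}
So $v$ is the same as for white noise, namely $v(t)=2t$ for $k=0$ and $v(t)=t$ for $k\ge1$. Also $\Lambda(t)=t$. This gives (A3) and shows that $q_{1-\alpha}$ does not depend on $a$. Finally $\KK(a)\ge ac(1-c)-\KK(0)$, so the oracle power tends to $1$ as $a\to\infty$. \hfill$\Box$

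\subsubsection{Proof of Theorem \ref{thm6} and Corollary \ref{ellipse}}
We work along the given subsequence and write $T_n(y)$ for the oracle statistic evaluated at a vector $y$. Suppose that $\tilde T_n$ exists. Since the trend sequence is arbitrary, $\tilde T_n(\mu+e)-T_n(e)=o_p(\sqrt n)$ holds uniformly in $\mu\in\mathcal M_n$.

Let $\Pi$ be the orthogonal projection onto those vectors of the given subspace which vanish at all $i\le cn/2$. Its rank $r$ is at least $cn/2$. Let $\mu\sim N(0,\tau\Pi)$ be independent of $e$, where $\tau=c^2/(2\sqrt n)$. Then $|\mu|^2/\tau$ has a $\chi^2_r$ distribution, so $\p(\mu\in\mathcal M_n)\to1$. Therefore
\begin{equation}\label{c1}
\tilde T_n(\mu+e)-T_n(e)=o_p(\sqrt n).
\end{equation}
The likelihood ratio of $N(0,I+\tau\Pi)$ with respect to $N(0,I)$ has second moment $(1-\tau^2)^{-r/2}=O(1)$. The first law is thus contiguous to the second. Since $0\in\mathcal M_n$, we have $\tilde T_n(e)-T_n(e)=o_p(\sqrt n)$, and contiguity gives $\tilde T_n(\mu+e)-T_n(\mu+e)=o_p(\sqrt n)$. Together with \eqref{c1} this implies
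\begin{equation}\label{c2}
T_n(\mu+e)-T_n(e)=o_p(\sqrt n).
\end{equation}

Doob's inequality gives $|\mu\circ e|_{\max}=O_p(n^{1/4})$. The sum $\sum_{i\le nt}\mu_i^2$ is monotone in $t$, with mean $\tau\sum_{i\le nt}\Pi_{ii}$ and variance at most $2n\tau^2=O(1)$. Along a further subsequence $n^{-1/2}\sum_{i\le nt}\mu_i^2$ therefore converges uniformly in probability to a Lipschitz function $F$, with $F(c/2)=0$ and $F(1)\ge c^3/4$. In particular $\bar F(t)=F(t)-tF(1)$ does not vanish identically. By Donsker's theorem, with a Brownian bridge $W^\circ$,
\[
\frac{T_n(\mu+e)-T_n(e)}{\sqrt n}\cod\sup_t|\sqrt2\,W^\circ(t)+\bar F(t)|-\sup_t|\sqrt2\,W^\circ(t)| .
\]
The limit is positive on the event $\{\sup|\sqrt2\,W^\circ|<\sup|\bar F|/3\}$, which has positive probability. This contradicts \eqref{c2} and proves Theorem \ref{thm6}.

If statement (ii) of the corollary fails, Theorem \ref{thm6} applies and (i) fails. If (ii) holds, a diagonal argument gives integers $d_n\ge1$ with $d_n=o(n)$ and $s_{n,d_n}=o(n^{1/4})$. Let $V$ be the span of the first $d_n$ axes, so that $\Delta\le s_{n,d_n}$. As $h_n=O(1)$, Proposition \ref{tuning} applies with $\zeta_n=d_n/n+s_{n,d_n}^2/\sqrt n$, which does not depend on the errors. Theorem \ref{thm2} then gives (i). \hfill$\Box$

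\subsubsection{Proof of Proposition \ref{sharp}}
(i) Put $\tau=n^{-1/2}\log n$ and $\pi_n=1/(n\log n)$. To each error with $i\le n/2$ in the stated alternative add an independent variable, which equals $\pm(\tau/\pi_n)^{1/2}$ with probability $\pi_n/2$ each and is zero otherwise. The new errors have variance one. The added variable has $p$th absolute moment $n^{p/4-1}(\log n)^{p-1}$, which is bounded for $p<4$. So the new array belongs to the null class. Its total variation distance from the alternative is at most $n\pi_n\to0$.

(ii) Put $\tau=a/\sqrt n$. For signs $z_i\in\{-1,1\}$ and standard normal innovations define
\[
e_i=\{1+\sqrt\tau\,z_i\one(i\le n/2)\}\,(2\varepsilon_i+\varepsilon_{i-k})/\sqrt5 .
\]
For fixed signs the lag $k$-correlation is $2/5$, (A1) holds, and $\sum_i(\sigma_i-\sigma_{i-k})^2\le4a\sqrt n$. The covariance matrix has smallest eigenvalue at least $(1-\sqrt\tau)^2/5$, so \eqref{gaussvar} gives (A3). Every choice of signs thus yields an array in the null class.

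Now let the signs be i.i.d.\ and uniform, and regard them as part of the innovations. The resulting law is a mixture of null laws, so the power against it is at most $\alpha+o(1)$, as in the proof of Theorem \ref{thm5}. The variance is now $1+\tau\one(i\le n/2)$, and (A1) and (A4) hold. The correlation is $2/(5+5\tau)$ for $k<i\le n/2$ and $2/5$ for $i>n/2+k$. Hence \eqref{alt} holds with $\theta=2/5$ and $f=-\frac25\one_{[0,1/2]}$. The $Z_i$ differ from their values at $\tau=0$ by a $2k$-dependent sequence with $\mathcal L_2$-norms $O(\sqrt\tau)$. Thus (A3) holds, $v$ does not depend on $a$, and $\Lambda(t)=t$. As before, the oracle power tends to $1$ as $a\to\infty$. \hfill$\Box$

\section{Technical details}\label{sec6}

\subsection{Selection of the blocks: proof of Lemma \ref{select}}\label{sec61}

We use the lower barrier of Batson et al.\ (2012). Their method was extended to matrices of arbitrary rank by de Carli Silva, Harvey and Sato (2016). Unweighted lower bounds in the rank one case are due to Avron and Boutsidis (2013) and Bartel, Sch\"afer and Ullrich (2023). We give a direct proof of the variant needed here.

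Let the columns of the matrix $O$ be an orthonormal basis of $\{\one_J\circ\nu:\nu\in V\}$. If this space is trivial, take $S=\emptyset$. For each block $b\subset J$ put $G_b=O^T\operatorname{diag}(\one_b)O$. These are at most $N$ positive semidefinite matrices of size at most $d$, and their sum is $I$. We have to find at most $8d$ of them whose sum has smallest eigenvalue at least $\eta$.

Put $u_s=-\eta+s/(4N)$ for $s=0,\dots,8d$, so that $u_{8d}=\eta$. We construct sets $\mathcal S_s$ of at most $s$ blocks such that $A_s=\sum_{b\in\mathcal S_s}G_b$ satisfies
\begin{equation}\label{barrier}
A_s-u_sI\text{ is positive definite},\qquad\tr(A_s-u_sI)^{-1}\le N .
\end{equation}
For $s=0$ take the empty set. Suppose that \eqref{barrier} holds for some $s<8d$. All eigenvalues of $A_s-u_sI$ are then at least $1/N$. Hence $M=(A_s-u_{s+1}I)^{-1}$ is positive definite, and a comparison of eigenvalues gives
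\begin{equation}\label{trM}
\tr M\le\frac{4N}3,\qquad\tr M\le\tr(A_s-u_sI)^{-1}+\frac{\tr M^2}{4N}\le N+\frac{\tr M^2}{4N}.
\end{equation}
If $\tr M\le N$, take $\mathcal S_{s+1}=\mathcal S_s$. Otherwise $N\tr M\le(\tr M)^2\le d\tr M^2$, that is $\tr M\le\eta\tr M^2$. Since $M^2A_s=M+u_{s+1}M^2$, it follows that
\[
\sum_{b\notin\mathcal S_s}\tr(M^2G_b)=(1-u_{s+1})\tr M^2-\tr M\ge(1-2\eta)\tr M^2\ge\tfrac35\tr M^2 .
\]
Also $\sum_{b\notin\mathcal S_s}\{1+\tr(MG_b)\}\le N+\tr M\le7N/3$. So some block $b\notin\mathcal S_s$ satisfies
\[
\frac{\tr(M^2G_b)}{1+\tr(MG_b)}\ge\frac{9\tr M^2}{35N}\ge\frac{\tr M^2}{4N}.
\]
Write $G_b=BB^T$. The Woodbury identity and \eqref{trM} give
\begin{align*}
\tr(M^{-1}+G_b)^{-1}&=\tr M-\tr\{(I+B^TMB)^{-1}B^TM^2B\}\\
&\le\tr M-\frac{\tr(M^2G_b)}{1+\tr(MG_b)}\le N .
\end{align*}
Thus $\mathcal S_{s+1}=\mathcal S_s\cup\{b\}$ satisfies \eqref{barrier}. The union of the blocks in $\mathcal S_{8d}$ is the required set. \hfill$\Box$

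\subsection{Maximal inequalities and an invariance principle}\label{sec62}

The two remaining lemmas use standard techniques for physical dependence measures [see Wu (2005) and Liu, Xiao and Wu (2013)].

\begin{lemma}\label{maxineq}
Let $y$ be causal, and let $w\in\R^n$ and $A\in\R^{n\times n}$ be deterministic.
\begin{itemize}
\item[(a)] For $p\ge2$ we have $\big\|\,|w\circ y|_{\max}\big\|_p\le C_p[y]_p|w|$ and $\big\|\,\tn{w\circ y}\,\big\|_2\le C[y]_2|w|$.
\item[(b)] For $p>2$ we have $\big\|\,\tn{w\circ Ay}\,\big\|_2\le C_p[y]_p\|A\|\,|w|$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} For fixed $j$, the variables $w_i\QQ_{i-j}y_i$ with $i=n,n-1,\dots,1$ are martingale differences. The inequalities of Doob and Burkholder bound the $\mathcal L_p$-norm of their maximal partial sum, taken in either direction, by $C_p|w|\max_i\|\QQ_{i-j}y_i\|_p$. Summation over $j$ gives the first bound in (a). Applying it with $p=2$ to $\one_I\circ w$ and adding the squares over $I\in\II$ gives the second.

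For an interval $I$ we have $\sum_{i\in I}w_i(Ay)_i=\{A^T(\one_I\circ w)\}^Ty$. By (a),
\[
\E\Big|\sum_{i\in I}w_i(Ay)_i\Big|^p\le\Big(\sum_{i\in I}c_i\Big)^{p/2},\qquad c_i=C_p^2[y]_p^2\|A\|^2w_i^2 .
\]
This gives $\E|w\circ Ay|_\II^2\le\sum_ic_i$. By Theorem 1 of M\'oricz (1976), such a bound for all intervals, with exponent $p/2>1$, implies $\E|w\circ Ay|_{\max}^p\le C_p'(\sum_ic_i)^{p/2}$. This proves (b). \hfill$\Box$

\begin{lemma}\label{fclt}
Assume {\rm(A1)}, $m\to\infty$ and $m/n\to0$. Every subsequence has a further subsequence along which $v_n$ converges. If $v_n\to v$ pointwise along a subsequence, then $v$ is nondecreasing and Lipschitz. Along this subsequence $n^{-1/2}\sum_{i\le nt}Z_i$ converges weakly to $W(v(t))$ in the uniform metric, and
\[
\max_{j\le K}\Big|\frac1n\sum_{l\le j}\Big(\sum_{i\in I_l}Z_i\Big)^2-v(n_j/n)\Big|=o_p(1).
\]
\end{lemma}

\noindent{\it Proof.} By (A1) the $Z_i^2$ are uniformly integrable. By \eqref{depZ}, $[Z]_2$ is bounded and $\Psi(s)=\sup_n[Z-Z^{[s]}]_2\to0$ as $s\to\infty$. Let $s_n=\lfloor\sqrt m\rfloor$. Put $Z_i'=0$ if $i$ is among the first $s_n$ indices of its window, and $Z_i'=Z_i^{[s_n]}$ otherwise. Lemma \ref{maxineq}(a) gives
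\begin{equation}\label{Zprime}
\big\|\,\tn{Z-Z'}\,\big\|_2\le C\big\{\sqrt{Ks_n}+\sqrt n\,\Psi(s_n)\big\}=o(\sqrt n).
\end{equation}
The sums $B_j=\sum_{i\in I_j}Z_i'$ are independent and centered, with $\E B_j^2\le Cm$. Put $v_n'(t)=n^{-1}\sum_{j:n_j\le nt}\E B_j^2$. By \eqref{Zprime} we have $\sup_t|v_n(t)-v_n'(t)|\to0$. The function $v_n'$ is nondecreasing, and $v_n'(t)-v_n'(t')\le C(t-t'+m/n)$ for $t'<t$. This proves the assertions on $v_n$ and shows that pointwise convergence is uniform.

Let $M_j=m^{-1/2}|\one_{I_j}\circ Z'|_{\max}$. We claim that the $M_j^2$ are uniformly integrable over $j$ and $n$. Fix $s$ and $L$, and let $y_i$ be the centered version of $Z_i^{[s]}\one(|Z_i^{[s]}|\le L)$. Then $[y]_4\le4L(s+1)$. Once $s_n\ge s$, we also have
\[
[Z^{[s_n]}-y]_2\le\Psi(s)+(s+1)\sup_{n,i}\big\|Z_i^{[s]}\one(|Z_i^{[s]}|>L)\big\|_2 .
\]
The right-hand side is arbitrarily small if first $s$ and then $L$ is large, because conditional expectations preserve uniform integrability. By Lemma \ref{maxineq}(a), for each $\epsilon>0$ and all large $n$ we have $M_j\le M_j'+M_j''$ with $\|M_j'\|_4\le C_\epsilon$ and $\|M_j''\|_2\le\epsilon$. Hence $\E M_j^2\one(M_j>x)\le16C_\epsilon^4/x^2+4\epsilon^2$, which proves the claim.

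For every $\epsilon>0$ it follows that
\[
\frac mn\sum_{j\le K}\E M_j^2\,\one\big(M_j>\epsilon\sqrt{n/m}\big)\to0 .
\]
So the independent variables $B_j/\sqrt n$ satisfy Lindeberg's condition, and $\max_j\sqrt m\,M_j=o_p(\sqrt n)$. The functional central limit theorem for independent arrays and \eqref{Zprime} give the weak convergence.

Finally, the variables $B_j^2/m$ are independent and uniformly integrable, and $K\to\infty$. The weak law of large numbers gives $n^{-1}\sum_{j:n_j\le nt}B_j^2-v_n'(t)=o_p(1)$ for each $t$. By monotonicity and the continuity of $v$ this holds uniformly in $t$. The bound on $|Z-Z'|_\II$ in \eqref{Zprime} completes the proof. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aue, A., H\"ormann, S., Horv\'ath, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. {\it Ann. Statist.} 37, 4046--4087.
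\item Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. {\it SIAM J. Matrix Anal. Appl.} 34, 1464--1499.
\item Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} 27, 1115--1122.
\item Bartel, F., Sch\"afer, M. and Ullrich, T. (2023). Constructive subsampling of finite frames with applications in optimal function recovery. {\it Appl. Comput. Harmon. Anal.} 65, 209--248.
\item Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.} 41, 1704--1721.
\item Cattaneo, M.~D., Jansson, M. and Newey, W.~K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. {\it J. Amer. Statist. Assoc.} 113, 1350--1361.
\item de Carli Silva, M.~K., Harvey, N.~J.~A. and Sato, C.~M. (2016). Sparse sums of positive semidefinite matrices. {\it ACM Trans. Algorithms} 12. arXiv:1107.0088.
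\item Dette, H., Wu, W. and Zhou, Z. (2015). Change point analysis of second order characteristics in non-stationary time series. arXiv:1503.08610.
\item Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. {\it Statist. Sinica} 29, 611--643.
\item Gaenssler, P., Moln\'ar, P. and Rost, D. (2007). On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. {\it Results Math.} 51, 51--60.
\item Incl\'an, C. and Tiao, G.~C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. {\it J. Amer. Statist. Assoc.} 89, 913--923.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. {\it Econometrica} 88, 1859--1898.
\item Leung, C.~W.~D. and Chan, K.~W. (2026). Testing for variance changes under varying mean and serial correlation. {\it Statist. Sinica} 36, 1301--1322.
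\item Li, Z. and Yao, J. (2019). Testing for heteroscedasticity in high-dimensional regressions. {\it Econom. Stat.} 9, 122--139.
\item Liu, W., Xiao, H. and Wu, W.~B. (2013). Probability and moment inequalities under dependence. {\it Statist. Sinica} 23, 1257--1272.
\item Mies, F. (2023). Functional estimation and change detection for nonstationary time series. {\it J. Amer. Statist. Assoc.} 118, 1011--1022.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. {\it Z. Wahrsch. Verw. Gebiete} 35, 299--314.
\item Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Schmidt, S.~K., Wornowizki, M., Fried, R. and Dehling, H. (2021). An asymptotic test for constancy of the variance under short-range dependence. {\it Ann. Statist.} 49, 3460--3481.
\item Wang, L., Brown, L.~D., Cai, T.~T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\it Ann. Statist.} 36, 646--664.
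\item Wu, W.~B. (2005). Nonlinear system theory: another look at dependence. {\it Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\item Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. {\it J. Amer. Statist. Assoc.} 108, 726--740.
\end{list}

\end{document}
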